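# THE NUMBER OF SEEDS NEEDED TO SHARE A RESIDUAL POLYNOMIAL AMONG MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid methods for $AX=B$ compute a residual polynomial $p$ of degree $m$ from a few seed vectors and apply it to all right-hand sides. We determine how close $\|p(A)B\|_F^2$ can come to its minimum, in expectation and uniformly in $m$ and $B$, when $A$ is real and diagonalizable and $B$ is seen only through $k$ linear combinations of its columns. With $k\le4$, every rule loses a factor of order at least $\log m$ on some $B$. This holds even if $A$ is symmetric and known and the seeds are chosen adaptively. For normal matrices and $k\ge5$, the best possible factor is exactly $(k-2)/(k-4)$, and the GMRES polynomial of $k$ Gaussian combinations attains it. For matrices with eigenvector condition number at most $\kappa$ and $k\ge5$, the best possible factor is $1+\Theta(\kappa^2/k)$.

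**Key words.** multiple right-hand sides, seed selection, hybrid method, GMRES, Richardson, lower bounds, randomized algorithm

**AMS subject classifications.** 65F10, 65Y20, 68W20

## 1. Introduction.

We are concerned with the linear systems

$$AX=B, \tag{1}$$

in which $A$ is a real nonsingular matrix of order $n$ and the $s$ columns of $B$ are arbitrary real vectors. An economical way to share work among these systems is to run GMRES on one vector, the seed, and to apply its residual polynomial to all the systems by Richardson iteration. Only $m$ roots have to be passed on, and applying them requires no inner products. This is a main ingredient of the method MHGMRES of Simoncini and Gallopoulos [16], which builds on the hybrid method of Nachtigal, Reichel, and Trefethen [14].

The quality of the polynomial depends on the seed. Three choices are discussed in [16, §§3.1 and 3.3]. MHGMRES takes the residual of largest norm. Smith [17] suggested a linear combination of the residuals. One may also collect information from all $s$ residuals, as proposed in [14], but this gives up the savings in orthogonalization. Seed selection is left in [16] as a subject for further research. The same issue arises in polynomial preconditioning, where Loe and Morgan [13] recommend a random starting vector and Embree, Loe, and Morgan [8] consider using more than one.

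In this paper we determine how much better seeds can achieve. The benchmark is the residual polynomial of the same degree that is best for the whole block. We allow any rule that sees $k$ linear combinations of the columns of $B$, chosen adaptively, and computes with $A$ at no cost. Let $\mathcal L(k,\kappa)$ be the smallest factor over the benchmark, in expected squared Frobenius norm, that such a rule can guarantee for all degrees, all $B$, and all $A$ with eigenvector condition number at most $\kappa$. We prove that $\mathcal L(k,\kappa)=\infty$ for $k\le4$, whereas

$$\mathcal L(k,1)=\frac{k-2}{k-4},\qquad \mathcal L(k,\kappa)=1+\Theta\Big(\frac{\kappa^2}{k}\Big)\qquad(k\ge5).$$

For a normal matrix, five seeds thus give a root mean square residual within $\sqrt3$ of the optimum, whatever the values of $n$, $s$, and $m$, and four seeds give no constant at all. When $A$ is normal, or $k\ge32\kappa^2$, the upper bounds are achieved by one GMRES run on $k$ Gaussian combinations. In the remaining range our rule uses an inner product that depends on the eigenvectors.

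We note the scope of these statements. They concern the shared polynomial; the projection phase of MHGMRES is not included in the lower bounds. Rules that also inspect the norms of all the columns lie outside the model, and the maximum-norm rule is treated separately in §2.1. Exact arithmetic is assumed throughout.

Section 2 discusses earlier approaches. Section 3 gives the model and the upper bounds, and §4 the lower bounds. Costs and restarting are considered in §5, and conclusions follow in §6.

## 2. Some existing approaches.

Let $\mathcal P_m$ be the set of real polynomials of degree at most $m$ with $p(0)=1$. We write $\|\cdot\|$ for the 2-norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The *GMRES polynomial* of a block $Y$ is a minimizer of $\|p(A)Y\|_F$ over $\mathcal P_m$. Our benchmark is

$$\varepsilon_m(A,B)=\min_{p\in\mathcal P_m}\|p(A)B\|_F .$$

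**2.1. Seeds chosen among the residuals.** It is well known that a GMRES polynomial can be large at eigenvalues that its seed does not see [13], [14]. The following elementary example shows that choosing the columns well does not cure this.

Let $1\le k<m$, $s=k+1$, and, for small $\delta>0$,

$$A=\operatorname{diag}\Big(1,2,\ldots,k+1,\ \delta,\frac\delta2,\ldots,\frac{\delta}{m-k}\Big),\qquad b_j=e_j+\delta\sum_{i>k+1}e_i .$$

The polynomial $\prod_{j\le k+1}(1-z/j)$ shows that $\varepsilon_m(A,B)=O(\delta)$. Now take any $k$ distinct columns as seeds, and let $b_l$ be the remaining one. The seeds involve exactly $m$ eigenvalues, so their GMRES polynomial is $\prod_{i\ne l}(1-z/a_{ii})$. It multiplies the $l$th entry of $b_l$ by a factor of order $\delta^{-(m-k)}$. A preliminary correction from the Krylov subspaces of the seeds does not change that entry.

The case $k=1$ also shows that a definite symmetric part does not ensure $\|p(A)\|<1$ for the seed polynomial, contrary to a remark following [16, Cor. 3.3].

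**2.2. Global GMRES and sketching.** The value $\varepsilon_m(A,B)$ is attained by the global GMRES method of Jbilou, Messaoudi, and Sadok [12], which stores $s(m+1)$ vectors. The randomized version in [3] sketches the rows of the blocks and keeps all $s$ columns. Random combinations of right-hand sides were used in parameter estimation by Haber, Chung, and Herrmann [11].

Minimizing $\|p(A)BG\|_F$ for a random $G$ is an instance of sketched least squares. For the unstructured problem, Epperly and Webber [9] give sharp minimax results, in which the sketch must be larger than the number of unknowns. For a general $m$-parameter linear family of matrices, $O(m/\epsilon)$ products from the right give a factor $1+\epsilon$, and linear growth in $m$ is unavoidable [1]. Smaller counts are known when the problem separates into independent rows [2], [10]. The family $p(A)B$ does not separate in this way. For normal $A$, a union bound over the eigenvectors shows that $O(\log n)$ Gaussian seeds give a constant factor. Our upper bounds depend on neither $n$ nor $m$.

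**2.3. Estimated weights.** For symmetric $A$ and $B=I$, Gaussian seeds lead to a least squares problem with independent $\chi^2_k$ weights. This is related to the problem of Neyman and Scott [15] of combining measurements whose variances are estimated from a few replicates. There, $(k-2)/(k-4)$ is the known *asymptotic* variance inflation of least squares with estimated weights; see Carroll and Cline [6]. We show that for normal $A$ this constant is an upper bound in every dimension, including for the dependent weights produced by an arbitrary $B$. We also show that no seed rule improves it.

## 3. Seed rules.

**3.1. Description of the model.** A *$k$-seed rule* is given $A$, $m$, and $s$. For $j=1,\ldots,k$ it chooses $g_j\in\mathbb R^s$ and receives the seed $Bg_j$. It then returns $p\in\mathcal P_m$. Each choice may depend measurably on the earlier seeds and on an internal random variable $\omega$.

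A random matrix is called Gaussian if its entries are independent and standard normal. The *Gaussian rule* draws a Gaussian $s\times k$ matrix $G$ and returns a GMRES polynomial of $BG$.

For diagonalizable $A$, let $\kappa(A)$ be the least condition number of a real symmetric positive definite $P$ such that $P^{-1}AP$ is normal. This is also the least condition number of an eigenvector matrix. Indeed, $P$ times a suitable unitary matrix is an eigenvector matrix. Conversely, for an eigenvector matrix $S$, the matrix $P^2=\operatorname{Re}(SS^*)$ is a sum of positive semidefinite matrices whose ranges are the eigenspaces. Hence $P^2=S_1S_1^*$ for an eigenvector matrix $S_1$, the matrix $P^{-1}S_1$ is unitary, and $P$ is conditioned no worse than $S$.

We define $\mathcal L(k,\kappa)$ as the infimum of the numbers $C$ for which some $k$-seed rule satisfies

$$\mathbb E\|p(A)B\|_F^2\le C\,\varepsilon_m(A,B)^2 \tag{2}$$

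for all $n,s,m$, all $B$, and all nonsingular $A$ with $\kappa(A)\le\kappa$.

**THEOREM 3.1.** *There is an absolute constant $c>0$ such that, for every $\kappa\ge1$:*

(a) *$\mathcal L(k,\kappa)=\infty$ for $k\le4$;*

(b) *$\mathcal L(k,1)=(k-2)/(k-4)$ for $k\ge5$;*

(c) *$1+c\kappa^2/k\le\mathcal L(k,\kappa)\le1+47\kappa^2/k$ for $k\ge5$.*

The upper bounds are Theorem 3.3 and Corollary 3.5. The lower bounds follow from Theorems 4.2 and 4.3.

We shall use two classical Poincaré inequalities [4]. For locally Lipschitz, square integrable functions, Gaussian $G$, and $w\sim\chi^2_\nu$,

$$\operatorname{Var}f(G)\le\mathbb E\|\nabla f\|_F^2,\qquad \operatorname{Var}h(w)\le2\,\mathbb E[w\,h'(w)^2]. \tag{3}$$

We also use Gaussian integration by parts, $\mathbb E\langle G,F(G)\rangle=\mathbb E\operatorname{div}F$. Our fields $F$ are smooth outside finitely many subspaces of codimension $k\ge5$. Almost every line parallel to a coordinate axis misses these subspaces, so the formula holds when the terms in it are integrable.

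**3.2. Error estimates for normal matrices.** We begin with a weighted form of (3). The mean on its left-hand side is the unweighted one.

**LEMMA 3.2.** *Let $k\ge5$, let $u\in\mathbb R^s$ be a unit vector, and put $v=\|G^Tu\|^{-2}$. Let $f$ be locally Lipschitz on $\mathbb R^{s\times k}$ with $\|\nabla f\|_F=O(\|G\|_F)$, and suppose that $f(GO)=f(G)$ for all orthogonal $O$. Then, for Gaussian $G$,*

$$\mathbb E[v(f-\mathbb Ef)^2]\le\mathbb E[v\|\nabla f\|_F^2].$$

*Proof.* Write $G=uy^T+G_\perp$, where $y=G^Tu$ and $G_\perp$ are independent, and let $w=\|y\|^2=1/v$. By invariance, $\mathbb E[f\mid y]=h(w)$ for some function $h$. Thus

$$\mathbb E[v(f-\mathbb Ef)^2]=\mathbb E[v\operatorname{Var}(f\mid y)]+\mathbb E[v(h-\mathbb Ef)^2].$$

By (3), the first term is at most $\mathbb E[v\|\nabla_{G_\perp}f\|_F^2]$.

For the second term, let a tilde indicate that $w\sim\chi^2_{k-2}$. Comparing densities gives $\mathbb E[v\,\phi(w)]=\tilde{\mathbb E}\phi/(k-2)$. In particular,

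$$\mathbb Ef-\tilde{\mathbb E}h=\widetilde{\operatorname{Cov}}(w,h)/(k-2).$$

Since $\widetilde{\operatorname{Var}}\,w=2(k-2)$, the Cauchy–Schwarz inequality and (3) give

$$\tilde{\mathbb E}(h-\mathbb Ef)^2\le\Big(1+\frac2{k-2}\Big)\widetilde{\operatorname{Var}}\,h\le\tilde{\mathbb E}[4wh'^2].$$

Finally, $4wh'^2=\|\nabla_y\mathbb E[f\mid y]\|^2\le\mathbb E[\|\nabla_yf\|^2\mid y]$. The second term is therefore at most $\mathbb E[v\|\nabla_yf\|^2]$. □

**THEOREM 3.3.** *If $A$ is normal and $k\ge5$, the Gaussian rule satisfies* (2) *with $C=(k-2)/(k-4)$, for all $m$ and $B$.*

*Proof.* Let $Q$ be the orthogonal factor in the real Schur form of $A$. Then $Q^Tp(A)^Tp(A)Q=\operatorname{diag}(|p(\lambda_i)|^2)$ for every real $p$. We normalize the nonzero rows of $Q^TB$ and split each $p(\lambda_i)$ into real and imaginary parts. This gives real linear functionals $\ell_i$ and unit vectors $u_i\in\mathbb R^s$ such that

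$$\|p(A)B\|_F^2=\sum_i\ell_i(p)^2,\qquad \|p(A)BG\|_F^2=\sum_iw_i\,\ell_i(p)^2,$$

where $y_i=G^Tu_i$ and $w_i=\|y_i\|^2$. Put $v_i=1/w_i$, so that $\mathbb Ev_i=1/(k-2)$, and $W=\operatorname{diag}(w_i)$.

As $p$ ranges over $\mathcal P_m$, the vector $(\ell_i(p))$ ranges over an affine space $r_*+\mathcal U$, with $r_*\perp\mathcal U$ and $\|r_*\|=\varepsilon_m(A,B)$. Let $r=r(G)$ be the point selected by the rule, and set $z=Wr$ and $\Phi=r^TWr$. The normal equations are

$$r\in r_*+\mathcal U,\qquad z\perp\mathcal U. \tag{4}$$

We first check regularity. The $W$-orthogonal projector $\Pi$ onto $\mathcal U$ is bounded uniformly over all positive diagonal $W$ [18]. We have $r=(I-\Pi)r_*$, and differentiation gives $\partial z=(I-\Pi^T)(\partial W)r$. Hence $r$ is bounded, and each $z_i$ extends to a function satisfying the hypotheses of Lemma 3.2. Moreover, $\|y_i\|\,\|\nabla r_i\|_F=O(1+\|G\|_Fv_i^{1/2})$, so all the terms below are integrable.

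We integrate by parts in $y_i$, keeping the rest of $G$ fixed, with the field $y_iv_i^2z_i^2=y_ir_i^2$. Since $\operatorname{div}(y/\|y\|^4)=(k-4)/\|y\|^4$ and $\nabla v_i=-2v_i^2u_iy_i^T$, we obtain

$$\mathbb E[v_iz_i^2]=(k-4)\,\mathbb Er_i^2-\mathbb E[z_i\langle\nabla v_i,\nabla z_i\rangle].$$

By (4), every derivative of $r$ is orthogonal to every derivative of $z$. With $r_i=v_iz_i$, this yields

$$\sum_iv_i\|\nabla z_i\|_F^2+\sum_iz_i\langle\nabla v_i,\nabla z_i\rangle=0.$$

Combining the last two identities,

$$\mathbb E\Phi=(k-4)\,\mathbb E\|r\|^2+\sum_i\mathbb E[v_i\|\nabla z_i\|_F^2]. \tag{5}$$

Now let $\bar z=\mathbb Ez$. It is orthogonal to $\mathcal U$, so $\bar z^Tr=\bar z^Tr_*$. By Lemma 3.2, the sum in (5) is at least

$$\sum_i\mathbb E[v_i(z_i-\bar z_i)^2]=\mathbb E\Phi-2\bar z^Tr_*+\frac{\|\bar z\|^2}{k-2}\ \ge\ \mathbb E\Phi-(k-2)\|r_*\|^2.$$

Substitution in (5) gives $(k-4)\,\mathbb E\|r\|^2\le(k-2)\|r_*\|^2$. □

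**3.3. Error estimates for nonnormal matrices.** When the eigenvectors are not orthogonal, the weight matrix is no longer diagonal. The coupling terms can still be bounded independently of the degree, by means of a Hardy inequality.

**THEOREM 3.4.** *If $\kappa(A)\le\kappa$ and $k\ge32\kappa^2$, the Gaussian rule satisfies* (2) *with $C=k/(k-10\kappa^2)$, for all $m$ and $B$.*

*Proof.* Write $q(A)B=Sq(\Lambda)K$, where $\Lambda$ is diagonal and the singular values of $S$ lie in $[1,\kappa]$. We discard the zero rows of $K$ and the corresponding columns of $S$. For each row $K_i$, let $u_i$ be the real unit vector along the longer of its real and imaginary parts. With $y_i=G^Tu_i$ and $v_i=\|y_i\|^{-2}$, we have

$$\|K_i\|^2\le2v_i\|K_iG\|^2. \tag{6}$$

In particular, $\|q(A)B\|_F^2\le2\kappa^2(\max_iv_i)\|q(A)BG\|_F^2$. This settles the case $\varepsilon_m=0$, so we scale $B$ to have $\varepsilon_m=1$.

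Let $R_*$ be the optimal residual block, let $R=p(A)B$ be the one produced by the rule, and put $D=R-R_*$. Then

$$N:=\mathbb E\|R\|_F^2=1+\mathbb E\|D\|_F^2,\qquad \|RG\|_F^2+\|DG\|_F^2=\|R_*G\|_F^2,$$

and the last quantity has mean $k$.

For given $G$, choose a basis $V_j=q_j(A)B$ of the space $\{q(A)B:\deg q\le m,\ q(0)=0\}$ such that the blocks $V_jG$ are orthonormal. For $Z=R$ or $Z=D$, define

$$a_j=R^TV_jG,\qquad b_j(Z)=V_j^TZG.$$

Differentiating the normal equations in a direction $\Delta\in\mathbb R^{s\times k}$ gives

$$\partial_\Delta R=-\sum_j\langle a_j+b_j(R),\Delta\rangle V_j. \tag{7}$$

By (6) and (7), each integrand below is bounded by $(1+\max_iv_i)^3$ times a polynomial in $\|G\|_F$. It is therefore integrable for $k\ge32$.

We integrate $0=\langle RG,DG\rangle=\langle G,R^TDG\rangle$ by parts. With $\Delta$ running over an orthonormal basis, the divergence of $R^TDG$ is

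$$k\langle R,D\rangle+\sum_\Delta\big[\langle(\partial_\Delta R)\Delta,DG\rangle+\langle R\Delta,(\partial_\Delta R)G\rangle\big].$$

Using (7) and $\langle R,D\rangle=\|D\|_F^2$, we find

$$k(N-1)=\mathbb E\sum_j\langle a_j+b_j(R),\,a_j+b_j(D)\rangle. \tag{8}$$

To estimate these terms, let $F=(q_j(\lambda_i))_{i,j}$. For every complex vector $\zeta$,

$$\sum_i|(F\zeta)_i|^2\|K_iG\|^2\le\Big\|\sum_j\zeta_jV_jG\Big\|_F^2=\|\zeta\|^2.$$

Hence $FF^*\preceq\operatorname{diag}(\|K_iG\|^{-2})$. The Schur product theorem and (6) now give

$$\sum_jV_jGG^TV_j^T=S\big(FF^*\circ KGG^TK^*\big)S^*\preceq\kappa^2I,$$

$$\sum_jV_jV_j^T=S\big(FF^*\circ KK^*\big)S^*\preceq2S\operatorname{diag}(v_i)S^*.$$

Let $f_i$ be row $i$ of $S^*ZG$, and let $T$ be the larger of the two values of $\mathbb E\sum_iv_i\|f_i\|^2$ for $Z=R,D$. Then

$$\mathbb E\sum_j\|a_j\|_F^2\le\kappa^2N,\qquad \mathbb E\sum_j\|b_j(Z)\|_F^2\le2T. \tag{9}$$

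By (7), it follows that

$$\Gamma:=\mathbb E\sum_\Delta\|(\partial_\Delta R)G\|_F^2\le2\kappa^2N+4T.$$

It remains to bound $T$. Let $\partial_i$ denote the derivative in the unit direction $\Delta_i=u_iy_i^T/\|y_i\|$. Integration by parts in $y_i$, with the field $y_iv_i\|f_i\|^2$, gives

$$(k-2)\,\mathbb E[v_i\|f_i\|^2]\le\mathbb E\|f_i\|^2+2\,\mathbb E\big[v_i^{1/2}\|f_i\|\,\|\partial_if_i\|\big].$$

By the arithmetic–geometric mean inequality,

$$\mathbb E[v_i\|f_i\|^2]\le\frac{2}{k-2}\,\mathbb E\|f_i\|^2+\frac4{(k-2)^2}\,\mathbb E\|\partial_if_i\|^2.$$

Here $\sum_i\mathbb E\|f_i\|^2\le\kappa^2k$. Also, $\partial_if_i$ is row $i$ of $S^*Z\Delta_i+S^*(\partial_iR)G$, so

$$\|\partial_if_i\|^2\le2\|(S^*Z)_i\|^2+2\sum_\Delta\|(S^*(\partial_\Delta R)G)_i\|^2.$$

Thus $\sum_i\mathbb E\|\partial_if_i\|^2\le2\kappa^2(N+\Gamma)$. Since $k/(k-2)\le16/15$ and $k-2\ge30\kappa^2$,

$$T\le\frac{32}{15}\kappa^2+\frac{8}{900\kappa^2}\,(3\kappa^2N+4T).$$

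As $N\ge1$ and $\kappa\ge1$, this implies $T\le\frac94\kappa^2N$. From (8) and (9) we conclude that

$$k(N-1)\le\big(1+\sqrt{9/2}\,\big)^2\kappa^2N\le10\kappa^2N.\qquad\square$$

**COROLLARY 3.5.** *For $k\ge5$ and $\kappa\ge1$, $\mathcal L(k,\kappa)\le1+47\kappa^2/k$.*

*Proof.* For $k\ge32\kappa^2$, Theorem 3.4 gives $1+15\kappa^2/k$. Otherwise let $P$ be as in the definition of $\kappa(A)$, take $\theta\in[0,1]$, and apply the Gaussian rule to

$$A'=P^{\theta-1}AP^{1-\theta},\qquad B'=P^{\theta-1}B.$$

This is a $k$-seed rule for $B$. We have $\kappa(A')\le\kappa^\theta$, and returning to the original norm costs a factor at most $\kappa^{2-2\theta}$.

If $k\ge32$, choose $\kappa^{2\theta}=k/32$. Theorem 3.4 then gives (2) with $C=\frac{32}{22}\cdot32\kappa^2/k<47\kappa^2/k$. If $5\le k\le31$, choose $\theta=0$. Theorem 3.3 then gives $C=\kappa^2(k-2)/(k-4)<34\kappa^2/k$. □

## 4. Lower bounds.

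Our examples use $d=m+1$ distinct nonzero real eigenvalues $\lambda_1,\ldots,\lambda_d$. By Lagrange interpolation, $p(0)=\sum_i\tau_ip(\lambda_i)$ for $\deg p\le m$, where all $\tau_i\ne0$. The variables

$$x_i=\tau_ip(\lambda_i) \tag{10}$$

therefore identify $\mathcal P_m$ with the hyperplane $\mathbf 1^Tx=1$. In this section $c,c',C,C_1$ denote positive absolute constants.

Adaptivity is removed by a standard rotation argument; compare [5].

**LEMMA 4.1.** *Let $B=M\Xi$, where $\Xi$ is a Gaussian $d\times s$ matrix independent of $(M,\omega)$, and $s\ge k$. For every $k$-seed rule there is a random orthogonal matrix $O$ such that $\Xi O$ is Gaussian and independent of $(M,\omega)$, and the output of the rule is a function of $\omega$ and the first $k$ columns of $M\Xi O$.*

*Proof.* We may suppose that $g_1,\ldots,g_k$ are orthonormal. Indeed, products with earlier directions are already known, and a redundant direction can be replaced by a new one. Complete these vectors measurably to an orthogonal matrix $O=[g_1,\ldots,g_s]$.

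Fix $(M,\omega)$. Each $g_j$ is determined by $\Xi g_1,\ldots,\Xi g_{j-1}$ and is orthogonal to $g_1,\ldots,g_{j-1}$. By induction, given these products, the restriction of $\Xi$ to the orthogonal complement of $g_1,\ldots,g_{j-1}$ is Gaussian. Hence the vectors $\Xi g_j$ are independent and standard normal. □

**4.1. Symmetric matrices.** The next bound holds for every symmetric matrix with enough distinct eigenvalues. It holds with probability tending to one, so the loss is not caused by rare events.

**THEOREM 4.2.** *Fix $k$. There are numbers $\gamma_m$, depending only on $k$ and $m$, with*

$$\gamma_m\to\frac{k-2}{k-4}\quad(k\ge5),\qquad \gamma_m=c\log m\quad(k\le4),$$

*for which the following holds for large $m$. Let $A$ be symmetric and nonsingular with at least $m+1$ distinct eigenvalues, and let $s\ge m$. For every $k$-seed rule there is a $B\in\mathbb R^{n\times s}$ with $\varepsilon_m(A,B)>0$ such that*

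$$\|p(A)B\|_F^2\ge\gamma_m\,\varepsilon_m(A,B)^2$$

*with probability $1-o(1)$ as $m\to\infty$, uniformly in $A$, $s$, and the rule.*

*Proof.* A rule may ignore some of its seeds, so we assume $k\ge4$. We draw $B$ at random and prove the statement for the joint probability. A fixed $B$ is then obtained by averaging.

Let $L=\frac14\log d$, and let $\psi(\alpha)=\alpha$ on $[0,L]$ and $\psi=0$ elsewhere. Draw $\alpha_1,\ldots,\alpha_d$ independently with density $c_L\psi(\alpha)e^{-\alpha}$, where $c_L$ is the normalizing factor. Put $\sigma_i=e^{-\alpha_i}\in[d^{-1/4},1]$, and set

$$B=Q\operatorname{diag}(\tau_i\sigma_i^{1/2})\,\Xi.$$

Here $Q$ contains orthonormal eigenvectors for $\lambda_1,\ldots,\lambda_d$, and $\Xi$ is an independent Gaussian $d\times s$ matrix with rows $\xi_i$. By (10),

$$\|p(A)B\|_F^2=\sum_ix_i^2\sigma_i\|\xi_i\|^2.$$

Except with probability $2d\exp(-s/(8\sqrt d))=o(1)$, all the numbers $\|\xi_i\|^2/s$ are within $d^{-1/4}$ of $1$. The minimum of $\sum_ix_i^2\sigma_i$ on the hyperplane is $1/\sum_i\sigma_i^{-1}$. Hence

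$$\frac{\|p(A)B\|_F^2}{\varepsilon_m(A,B)^2}\ge(1-o(1))\Big(\sum_ix_i^2\sigma_i\Big)\Big(\sum_i\sigma_i^{-1}\Big). \tag{11}$$

By Lemma 4.1, $x$ is a function of $\omega$ and the vectors $y_i=\sigma_i^{1/2}\eta_i$, where the $\eta_i\in\mathbb R^k$ are standard normal and independent of each other and of $(\sigma,\omega)$. Conditionally on $\omega$ and the $y_i$, the $\sigma_i$ remain independent. Define

$$\phi_i=1/\mathbb E[\sigma_i\mid y_i]\in[1,d^{1/4}].$$

We claim that, with probability $1-o(1)$,

$$\sum_ix_i^2\sigma_i\ge(1-o(1))\Big/\sum_i\phi_i. \tag{12}$$

Condition on $\omega$ and the $y_i$. If $\|x\|^2\ge d^{-3/4}$, the left side is at least $1/d$, and (12) holds. Otherwise let $J=\{i:|x_i|\le d^{-2/3}\}$. Then $\sum_{i\notin J}|x_i|\le d^{-1/12}$. By the Cauchy–Schwarz inequality, the conditional mean $\mu_J$ of $\sum_{i\in J}x_i^2\sigma_i$ satisfies

$$\mu_J=\sum_{i\in J}\frac{x_i^2}{\phi_i}\ge\frac{(1-d^{-1/12})^2}{\sum_i\phi_i}\ge(1-o(1))\,d^{-5/4}.$$

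The conditional variance is at most $d^{-4/3}\mu_J=O(d^{-1/12})\mu_J^2$. Chebyshev's inequality proves (12).

Each of the sums $\sum_i\sigma_i^{-1}$ and $\sum_i\phi_i$ has independent, identically distributed terms in $[1,d^{1/4}]$. Its variance is therefore at most $d^{-3/4}$ times its squared mean. By (11) and (12), with probability $1-o(1)$ the ratio in (11) is at least $(1-o(1))\rho$, where

$$\rho=\mathbb E\sigma_1^{-1}\big/\,\mathbb E\phi_1 .$$

We now compute $\rho$. Let $w=\|\eta_1\|^2\sim\chi_k^2$. The conditional law of $\sigma_1$ depends on $y_1$ only through $\beta=-\log\|y_1\|^2=\alpha_1-\log w$. For fixed real $\beta$, put

$$M_j(\beta)=\mathbb E_w[w^{-j}\psi(\beta+\log w)],\qquad j=0,1,2.$$

The density of $\beta$ is $c_Le^{-\beta}M_1$. Since $\sigma_1=e^{-\beta}/w$, we have $\phi_1=e^\beta M_1/M_2$. Also $\mathbb E\sigma_1^{-1}=c_LL^2/2$. Thus

$$\frac1\rho=\frac2{L^2}\int_{-\infty}^\infty\frac{M_1^2}{M_2}\,d\beta. \tag{13}$$

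The integrand is at most $M_0$, and $M_0\le L$. The integral of $M_0$ outside $[0,L]$ is at most $L\,\mathbb E|\log w|$, which contributes $O(1/L)$ to (13).

Let $k\ge5$. For $0<t<1$, dominated convergence gives $M_j(Lt)/L\to t\,\mathbb Ew^{-j}$ as $L\to\infty$. A second application, in the variable $t$, yields

$$\frac1\rho\to\frac{(\mathbb Ew^{-1})^2}{\mathbb Ew^{-2}}=\frac{k-4}{k-2}.$$

Let $k=4$, so that $w$ has density $we^{-w/2}/4$. For $1\le\beta\le L$,

$$M_1\le\mathbb E\frac{\beta+w}{w}\le\frac{3\beta}2,\qquad M_2\ge\frac{e^{-1/2}}4\int_{e^{-\beta}}^1(\beta+\log w)\frac{dw}w=\frac{e^{-1/2}\beta^2}8.$$

The integrand of (13) is then at most $30$ on $[1,L]$ and at most $L$ on $[0,1]$. Hence $1/\rho\le C/L$. □

Theorems 3.3 and 4.2 prove parts (a) and (b) of Theorem 3.1.

**4.2. Nonnormal matrices.** A single large singular value in the eigenvector matrix is enough to force the dependence on $\kappa$ found in §3.3.

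**THEOREM 4.3.** *For all $k\ge5$ and $\kappa\ge1$, $\mathcal L(k,\kappa)\ge1+c\kappa^2/k$.*

*Proof.* For $\kappa^2<3$ this follows from Theorem 4.2, so let $\kappa^2\ge3$. For parameters $d\ge2$ and $t>0$, take $n=d=m+1$, $s=2k$, and

$$P=(I+t\mathbf 1\mathbf 1^T)^{1/2},\qquad A=P\operatorname{diag}(\lambda_i)P^{-1},\qquad B=P\operatorname{diag}(\tau_i)\,\Xi,$$

where $\Xi$ is a Gaussian $d\times2k$ matrix. Then $\kappa(A)^2\le1+td$, and by (10),

$$\|p(A)B\|_F^2=x^THx,\qquad H=\operatorname{Diag}(\Xi\Xi^T)+t\,\Xi\Xi^T.$$

Here Diag keeps the diagonal part of a matrix. By Lemma 4.1, $H=H_1+H_2$, where $H_1,H_2$ are formed in the same way from independent Gaussian $d\times k$ matrices $\Xi_1,\Xi_2$. The output $x$ depends only on $(\omega,\Xi_1)$, and $\|x\|^2\ge1/d$.

Averaging (2) over $B$ shows that it suffices to bound the ratio $\mathbb E[x^THx]/\mathbb E\varepsilon_m^2$ from below. We use the estimate $\mathbb E\|\Xi\|^4\le C(a+b)^2$ for a Gaussian $a\times b$ matrix [7], and we make two choices of the parameters.

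*First choice: $d=4k+2$ and $t=(\kappa^2-1)/d$.* By independence,

$$\mathbb E[x^THx]\ge\mathbb E[x^TH_2x]\ge k(1+t)/d\ge t/6.$$

Let $\Pi$ be the orthogonal projector onto the null space of $\Xi^T$. The feasible point $\Pi\mathbf 1/\|\Pi\mathbf 1\|^2$ shows that $\varepsilon_m^2\le\|\Xi\|^2/\|\Pi\mathbf 1\|^2$. The null space is uniformly distributed and independent of $\|\Xi\|$. Therefore $\|\Pi\mathbf 1\|^2/d$ has the Beta$(k+1,k)$ distribution, and its reciprocal has mean $2$. It follows that $\mathbb E\varepsilon_m^2\le C$, and so

$$\mathcal L(k,\kappa)\ge\frac{\kappa^2-1}{C_1(4k+2)}. \tag{14}$$

*Second choice: $d=\lfloor\kappa^2\rfloor-1$ and $t=1$.* We improve $x$ by a step that uses the unseen block. Put

$$Z=\Xi_2\Xi_2^T-kI,\qquad J=I-\mathbf 1\mathbf 1^T/d,\qquad e=x/\|x\|,\qquad h=JZe.$$

The point $x-\gamma h$ is feasible for every real $\gamma$. Hence

$$x^THx-\varepsilon_m^2\ge2\gamma\,x^THh-\gamma^2h^THh. \tag{15}$$

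Let $\mathbb E_2$ denote expectation over $\Xi_2$. We have $\mathbb E_2Z=0$ and $\mathbb E_2Z_{ab}Z_{ij}=k(\delta_{ai}\delta_{bj}+\delta_{aj}\delta_{bi})$. Therefore

$$\mathbb E_2[ZJZ]=k\big(J+(d-1)I\big),\qquad \mathbb E_2[\operatorname{Diag}(Z)JZ]=2k\operatorname{Diag}(J),$$

$$\mathbb E_2h=0,\qquad \mathbb E_2[hh^T]=kJ(I+ee^T)J\preceq2kI.$$

Since $H=H_1+2kI+Z+\operatorname{Diag}(Z)$, we obtain

$$\mathbb E_2[x^THh]\ge k(d-1)\|x\|\ge k\sqrt d/2.$$

For the quadratic term in (15), we have

$$\mathbb E[h^TH_1h]\le2k\,\mathbb E\operatorname{tr}H_1=4k^2d,\qquad h^TH_2h\le2\|\Xi_2\|^2\|Ze\|^2.$$

By rotation invariance, $\|Ze\|^2$ is distributed as $(w-k)^2+ww'$, with independent $w\sim\chi_k^2$ and $w'\sim\chi^2_{d-1}$. Thus $\mathbb E\|Ze\|^4\le Ck^2d^2$, and the Cauchy–Schwarz inequality gives $\mathbb E[h^THh]\le Ckd(k+d)$.

Taking expectations in (15) and optimizing over $\gamma$,

$$\mathbb E[x^THx]-\mathbb E\varepsilon_m^2\ge ck/(k+d).$$

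The feasible point $\mathbf 1/d$ gives $\mathbb E\varepsilon_m^2\le4k/d$. Since $\kappa^2/2\le d\le\kappa^2$, we conclude that

$$\mathcal L(k,\kappa)\ge1+\frac{c'\kappa^2}{k+\kappa^2}. \tag{16}$$

If the right side of (14) is at least $2$, then (14) proves the theorem. Otherwise $\kappa^2\le Ck$, and (16) proves it. □

The eigenvalues in this construction may be arbitrarily close to $1$. The bound therefore persists for matrices with positive definite symmetric part. Letting $t\to\infty$ in the first choice shows that, without a restriction on $\kappa(A)$, no finite factor is possible already at degree $4k+1$.

## 5. Complexity considerations.

The polynomial of the Gaussian rule is obtained by ordinary GMRES for $I_k\otimes A$, started from the stacked columns of $BG$. No product with $A^T$ is required. Table 1 lists the leading costs. Forming $BG$ adds $O(nks)$ operations, and the Richardson phase adds $sm$ products with $A$.

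TABLE 1
*Leading costs of constructing the residual polynomial.*

| Seeds | Products with $A$ | Orthogonalization | Stored basis vectors |
|---|---|---|---|
| One residual (MHGMRES) | $m$ | $O(nm^2)$ | $m+1$ |
| $k$ Gaussian combinations | $km$ | $O(knm^2)$ | $k(m+1)$ |
| All residuals (global GMRES) | $sm$ | $O(snm^2)$ | $s(m+1)$ |

Because Theorems 3.3 and 3.4 hold for every $B$, they apply at each restart. Let $R^{(i+1)}=p_i(A)R^{(i)}$, where $p_i$ is produced by the Gaussian rule for $R^{(i)}$ with a new $G$. Put $\varphi_m=\min_{p\in\mathcal P_m}\|p(A)\|$. Under the hypotheses of either theorem, and with its constant $C$, conditioning on the previous cycles gives

$$\mathbb E\|R^{(i)}\|_F^2\le(C\varphi_m^2)^i\,\|R^{(0)}\|_F^2.$$

If $A$ is diagonalizable with definite symmetric part, then $\varphi_m<1$. A number of seeds depending only on $\kappa(A)$ and $\varphi_m$ then makes $C\varphi_m^2<1$, and the iteration converges almost surely for any number of right-hand sides.

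The theorems also cover right-hand sides that arrive in sequence, provided they are independent centered normal vectors with a common, possibly unknown, covariance $\Sigma$. The first $k$ of them are distributed as $\Sigma^{1/2}G$. Under the same hypotheses, their GMRES polynomial gives each later system a mean square residual within the factor $C$ of that of the best fixed polynomial.

## 6. Conclusions.

For normal matrices, five is the smallest number of seed combinations from which a nearly optimal shared polynomial can be obtained at all degrees. Gaussian combinations attain the optimal worst-case constant, and neither adaptivity nor knowledge of $A$ improves it. For eigenvector condition number at most $\kappa$ and $0<\epsilon\le1$, a factor $1+\epsilon$ requires $\Theta(\kappa^2/\epsilon)$ seeds, and the Gaussian rule achieves this order.

We have not determined the exact growth in $m$ of the loss for $k\le4$. It also remains open whether the change of inner product in Corollary 3.5 is needed when $5\le k<32\kappa^2$.
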